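# Global approximation guarantees for the density control wirelength model with fixed pads and blockages

Claude

*Autonomous unpublished manuscript*

**Abstract** The density control half-perimeter wirelength model is the nonconvex problem behind analytical placement of very large scale integrated circuits. We give a randomized polynomial-time method for it with a global guarantee. Each movable cell is assumed to fit in a bin, and wirelength is compared with the optimum plus one bin width per net. For $n$ cells and pads, with arbitrary nets and blockages, the ratio is $O(\varepsilon^{-1/2}\log n)$ if each bin may overflow by one cell plus a fraction $\varepsilon$ of the capacity of a free bin. Lowering the exponent $1/2$ is NP-hard. If there are no blockages, the pads lie on the boundary, and no cell exceeds the capacity of a bin, then the density equations can be satisfied exactly with ratio $O(\log n)$. Earlier ratios for placement with fixed pads grow polynomially with the number of pads.

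**Keywords** Global optimization · Density constraints · Approximation algorithm · Fixed pads · VLSI

## 1 Introduction

Global placement decides approximately where each cell of a very large scale integrated (VLSI) circuit goes. An analytical placer cuts the die into bins and minimizes the half-perimeter wirelength (HPWL), while limiting the cell area in each bin.

Let the die be $[0,N]^2$, where $N$ is a power of two, and divide it into $N^2$ unit bins. Bin $b$ has a capacity $M_b\in[0,1]$. It is *free* if $M_b=1$ and *blocked* if $M_b=0$.

Each movable cell $v\in V$ is an axis-parallel rectangle of width and height at most $1$, to be placed inside the die with center $(x_v,y_v)$. Its *size* $a_v>0$ is its area, measured in units of the capacity of a free bin. Put $\alpha=\max_v a_v$. A set $P$ of *pads* has fixed positions in the die, and $n=|V|+|P|$. A net $e\in E$ is a subset of $V\cup P$ with at least two members, and has a weight $w_e\ge0$.

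Let $\varphi_{vb}$ be the fraction of cell $v$ that lies in bin $b$. It is the product of a piecewise linear function of $x_v$ and one of $y_v$. The density control model is

$$
\begin{cases}
\min\ W=\sum\limits_{e\in E}w_e\Big(\max\limits_{u,v\in e}|x_u-x_v|+\max\limits_{u,v\in e}|y_u-y_v|\Big)\\[2mm]
\text{s.t.}\ \ D_b:=\sum\limits_{v\in V}a_v\varphi_{vb}\le M_b\quad\text{for every bin } b .
\end{cases}\tag{1.1}
$$

When the total size equals the total capacity, the constraints become the equations $D_b=M_b$. Let $W^*$ be the optimal value, and put

$$W^+=W^*+w(E),\qquad w(E)=\sum_{e\in E}w_e. \tag{1.2}$$

Ratios are measured against $W^+$, which adds one bin width to each net. Some such term is needed, because deciding whether $W^*=0$ is NP-hard (see the proof of Theorem 5.4). The input is rational and lists every bin.

Peng, Chen and Zhu [15] proposed a proximal alternating direction method of multipliers for the equality form of (1.1) with two-pin nets. They showed that its accumulation points are Karush–Kuhn–Tucker points, assuming among other things bounded multipliers and a summability condition on the dual steps. That theorem does not bound the wirelength, which is the quantity compared in their experiments. Later placers, from ePlace [14] to CEPlace [18], also support their wirelength by experiment, typically with an overflow tolerance of ten percent.

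Global guarantees are known for the related problem of assigning the vertices of a graph to distinct grid points. Without pads or blockages, Hansen [11] obtained the ratio $O(\log^2n)$, Even et al. [7] obtained $O(\log n\log\log n)$, and Rotter and Vygen [17] obtained $O(\log n)$. Restricting the available positions makes the problem much harder, see Queyranne [16].

The closest work is that of Gupta and Sidiropoulos [10], who took up a question of Vygen about $k$ fixed vertices. They obtained the ratio $O(k\log^2 n)$, or $O(\sqrt{k/\varepsilon}\log n)$ if the die is enlarged by a factor $1+\varepsilon$. They also proved that a power of $k$ is unavoidable, even on an infinite grid. For general metrics, the capacitated labeling problem of Andrews et al. [1] is hard even when capacities may be violated by a constant factor. To our knowledge, no polylogarithmic guarantee was known for (1.1) with an unrestricted number of pads.

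The goal of this paper is to provide one. We prove the following results.

1. For arbitrary nets, pads and blockages, the ratio $O(\varepsilon^{-1/2}\log n)$ is attained with $D_b\le M_b+\varepsilon+\alpha$ (Theorem 5.1). A smaller power of $1/\varepsilon$ is NP-hard to attain (Theorem 5.4).
2. The form of this tolerance matters. Under the tolerance $D_b\le CM_b$, for any constant $C$, every ratio polynomial in $n$ is NP-hard to attain (Theorem 5.5).
3. With $D_b\le M_b+\alpha$, the ratio is $O(m^2\log n)$, where $m$ is a geometric *crowding number* of the floorplan (Theorem 5.2). If all bins are free and $\alpha\le1$, the density equations can be met exactly with this ratio (Theorem 5.3). For pads on the boundary of such a die, $m=1$. A power of $m$ is unavoidable (Theorem 5.6).
4. Overlap-free placement of standard cells of comparable dimensions, with boundary pads, no blockages and constant whitespace, has an $O(\log n)$-approximation with no additive term (Corollary 5.1).

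The method uses several known tools:

- spreading metrics [7], combined with random hierarchical clustering [3, 8] as in [17];
- filtering [13] and iterative rounding [2, 12];
- a random rotation along a quadtree order [10];
- unsplittable flows [6].

The new ingredient is the way space is shared among the pads. We couple the spreading metric to a transportation problem, and round the latter so that regions of every scale keep a reserve of capacity. Filling regions from small to large then always leaves a compact window for the next set of cells, however many pads compete for it.

Section 2 describes the method. Section 3 collects the tools, and Sect. 4 proves a general guarantee. Section 5 derives the results listed above, and Sect. 6 concludes.

## 2 The proposed method

Throughout, $\|\cdot\|$ is the maximum norm, and a bin is identified with its center when distances are measured. We write $a(S)$, $M(S)$, $D(S)$ and so on for sums over a set $S$. The *dyadic squares* are the die, its quadrants, their quadrants, and so on down to the bins. The set of bins within distance $t$ of some pad is $P[t]$. If there are no pads, we add an unconnected one at a corner of the die.

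The method takes *allowed capacities* $U_b\ge0$ and parameters $K\ge2$ and $\lambda\ge1$. They are chosen in Sect. 5.

We first organize $X=\{b:U_b>0\}$ into a tree, in the manner of Christ [5]. Let $J$ be the least integer with $8^J\ge N$, and let $X_0=X$. For $j=1,\dots,J$, choose a maximal subset $X_j\subseteq X_{j-1}$ with pairwise distances at least $8^j$. Link each point of $X_{j-1}$ to a nearest point of $X_j$.

The bins whose links lead to a point $c\in X_j$ form a *region* $R$, with center $c$ and *scale* $s(R)=8^j$. Regions are regarded as nodes of this tree, even when two of them coincide as sets. The root is $X$, and every other region has scale less than $N$.

We make two assumptions. The second will be verified in each application.

**A.** Problem (1.1) is feasible, $U(X)\ge a(V)$, and $U_b>0$ whenever $M_b>0$.

**B.** Every non-root region $R$ of scale $s\ge K$ satisfies

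$$U(R)-M\big(R\cap P[s/\lambda]\big)\ \ge\ 400\,s^2/K^2. \tag{2.1}$$

The method has five steps.

**s1. Relaxation.** Minimize $\sum_e w_e\ell_e$ over numbers $\ell_e$, numbers $z_{vb}\ge0$, and metrics $d$ on $V\cup P$ with distances between distinct points in $[1,2N]$, subject to

$$d(u,v)\le \ell_e\quad(u,v\in e),\qquad d(p,p')\ge\|p-p'\|\quad(p,p'\in P), \tag{2.2a}$$

$$\sum_b z_{vb}=1\quad(v\in V),\qquad \sum_{v} a_vz_{vb}\le M_b\quad(\text{all } b), \tag{2.2b}$$

$$\sum_b z_{vb}\|b-p\|\le d(v,p)\quad(v\in V,\ p\in P), \tag{2.2c}$$

$$\sum_{v\in V}a_v\big(r-d(u,v)\big)_+\le4r^3\quad(u\in V\cup P,\ r=1,2,4,\dots,4N). \tag{2.2d}$$

With auxiliary variables for the positive parts, this is a linear program of polynomial size. Denote its value by $\mathrm{LP}$.

**s2. Clustering.** Choose a uniformly random order of $V\cup P$ and an independent uniform $\beta\in[1/4,1/2)$. For each $\Delta=1,2,4,\dots,N$, the *$\Delta$-label* of a point is the first point in the order within $d$-distance $\beta\Delta$ of it. A *cluster of scale $\Delta$* is a class of points whose labels agree at all scales from $\Delta$ to $N$. The only cluster of scale $2N$ is $V\cup P$.

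The clusters are nested, and a cluster of scale $\Delta$ has $d$-diameter at most $\Delta$. Those of scale $1$ are singletons. Fix a *cluster order* of $V\cup P$ in which each cluster is consecutive.

For a cell $v$, let $\rho_v$ be the least scale at which its cluster contains a pad, and let $p_v$ be the first pad of that cluster. Two cells belong to the same *group* if they have the same value $\rho$ of $\rho_v$, and their pads $p_v$ lie in the same half-open square of the grid $\rho\mathbb Z^2$. For a group $G$, write $\rho_G$ for this value, and put $p_G=p_v$ for some $v\in G$.

For a net $e$, let $\Delta_e$ be the least scale at which $e$ lies in one cluster, and call that cluster $C_e$. The net is *external* if $C_e$ contains a pad, and *internal* otherwise.

**s3. Assigning groups to regions.** Define a probability distribution on the bins by

$$z_{Gb}=\frac1{a(G)}\sum_{v\in G}a_vz_{vb}.$$

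Let $\pi_{Gb}$ be this distribution conditioned on $\|b-p_G\|\le2K^2\rho_G$. For $\pi_{Gb}>0$, let $R(G,b)$ be the region containing $b$ whose scale is least subject to

$$s(R(G,b))\ge\max\{K\rho_G,\ \lambda\|b-p_G\|\}. \tag{2.3}$$

If there is no such region, take the root.

Form a matrix $A$ with a column for each of these pairs $(G,b)$, and a row for each non-root region $R$ of scale at least $K$. The entry is $a(G)/s(R)^2$ if $R(G,b)$ is $R$ or a descendant of $R$, and zero otherwise. Give column $(G,b)$ the cost $\omega_G\|b-p_G\|$, where $\omega_G$ is the total weight of the external nets $e$ that meet $G$ and satisfy $\Delta_e<K\rho_G$.

Round $\pi$ by Lemma 3.4 below. This selects one bin $b_G$ for each group. Assign $G$ to the region $R_G=R(G,b_G)$.

**s4. Filling the regions.** Maintain residual capacities, initially $U_b$. Process the regions in increasing order of scale. For a region $R$, let $V_R$ be the union of the groups with $R_G=R$. If $V_R\neq\emptyset$, do the following, counting only the residual capacity of bins in $R$.

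- Start with a bin-aligned square of side $4s(R)$ that contains $R$. It may extend beyond the die. While its side exceeds $1$ and some quadrant has residual capacity at least $a(V_R)$, pass to a quadrant of largest residual capacity. The final square is the *window* of $R$.
- Withdraw a total of $a(V_R)$ from the residual capacities in the window. Represent the amounts withdrawn from the bins by consecutive arcs on a circle of length $a(V_R)$, in a depth-first order of the quadtree of the window.
- Represent the cells of $V_R$ by consecutive arcs of lengths $a_v$ on the same circle, in cluster order. Rotate these arcs together by a uniformly random amount. Let $f_{vb}$ be the length of the overlap between the arcs of $v$ and $b$.

**s5. Choosing bins.** Round $f$ as in the proof of Theorem 4.1, so that each cell $v$ receives one bin with $f_{vb}>0$. Place the cell at the center of that bin.

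If $N\le8K$, we skip s2–s4 and use $f_{vb}=a_vU_b/U(X)$.

The random real numbers matter only through the clusters and the support of $f$. Each has polynomially many relevant intervals, with rational endpoints, so finite precision suffices.

## 3 Preliminaries

**Lemma 3.1** *A region $R$ with center $c$ and scale $s\ge8$ contains every $b\in X$ with $\|b-c\|\le s/4$. It lies in a bin-aligned square of side $3s$.*

*Proof* Write $s=8^j$. By maximality, a link into $X_i$ has length less than $8^i$. Hence every bin of $R$ is within $8s/7$ of $c$, and $16s/7+1\le3s$.

Now let $b\in X$ with $\|b-c\|\le s/4$. Its ancestor in $X_{j-1}$ is within $s/7$ of $b$, and hence at distance less than $s/2$ from $c$. Since the points of $X_j$ are at least $s$ apart, this ancestor is linked to $c$. □

**Lemma 3.2** *We have $w(E)\le\mathrm{LP}\le W^+$. The cells in a cluster of scale $\Delta$ have total size at most $32\Delta^2$.*

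*Proof* The lower bound holds because $\ell_e\ge1$.

Take a feasible placement. For $u\ne v$, let $d(u,v)$ be $1$ plus the distance between their positions. Let $\ell_e$ be the $d$-diameter of $e$, and let $z_{vb}=\varphi_{vb}$. The objective is at most $W+w(E)$, and (2.2a) and (2.2b) hold. A cell overlaps only bins within distance $1$ of its center, which gives (2.2c).

The cells with $d(u,v)<r$ lie in a square of side $2r-1$. This square overlaps at most $4r^2$ bins, so those cells have total size at most $4r^2$. This gives (2.2d).

Finally, apply (2.2d) with $r=2\Delta$ and with $u$ in the given cluster. Each cell $v$ of the cluster contributes at least $a_v\Delta$, and the right-hand side is $32\Delta^3$. □

The next lemma is the argument of [3, 8], applied to a whole net.

**Lemma 3.3** *Every net satisfies $\mathbb E\,\Delta_e\le8(1+\ln n)\,\ell_e$.*

*Proof* List $V\cup P$ as $u_1,\dots,u_n$, in nondecreasing order of $\delta_j=d(u_j,e)$.

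Suppose that the $\Delta$-labels are not constant on $e$. Let $u_j$ be the first point in the random order with $\delta_j\le\beta\Delta$. Then $\beta\Delta<\delta_j+\ell_e$, since otherwise all of $e$ would have the label $u_j$. Moreover, $u_j$ precedes $u_1,\dots,u_{j-1}$. For fixed $j$, the latter event has probability $1/j$ and is independent of $\beta$.

The $(\Delta_e/2)$-labels are not constant on $e$. Hence

$$\mathbb E\,\Delta_e\le\sum_\Delta2\Delta\sum_{j=1}^n\frac1j\cdot\frac4\Delta\,\Big|[\Delta/4,\Delta/2)\cap[\delta_j,\delta_j+\ell_e)\Big|\le8\ell_e\sum_{j=1}^n\frac1j ,$$

because the intervals $[\Delta/4,\Delta/2)$ are disjoint. □

We also need a form of the rounding theorems in [2, 12].

**Lemma 3.4** *Let the coordinates of a vector $\pi\ge0$ be divided into classes, each with sum $1$. Let $A$ be a nonnegative matrix with column sums at most $\theta>0$, and let a linear cost be given. In polynomial time one can find a $0$–$1$ vector $\hat\pi$, with the same class sums and no greater cost, such that every entry of $A\hat\pi-A\pi$ is at most $2\theta$.*

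*Proof* Let $F\ne\emptyset$ be the set of fractional coordinates of the current vector. Call a row active if its entries in the columns $F$ sum to more than $2\theta$. Fewer than $|F|/2$ rows are active, and at most $|F|/2$ classes meet $F$.

Hence some nonzero direction supported on $F$ preserves all active rows and all class sums. Orient it so that the cost does not increase, and move until another coordinate becomes integral. Repeat until $F$ is empty.

The value of a row is unchanged while it is active. From the moment it becomes inactive, its total change is at most $2\theta$. □

**Theorem 3.1** (Dinitz, Garg and Goemans [6]) *Suppose that a flow in a directed network meets, from a single source, demands that are each at most $\alpha$. Then in polynomial time every demand can be routed along a single path, so that the flow on each arc increases by at most $\alpha$.*

## 4 Approximation analysis

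Assumptions A and B are in force throughout this section. In the lemmas we assume $N>8K$ and fix the outcome of s2. We first show that s3 and s4 can be carried out, and then bound the lengths of the two kinds of nets.

**Lemma 4.1** *For every group $G$,*

$$a(G)\le162\rho_G^2,\qquad \pi_{Gb}\le(1+2K^{-2})z_{Gb},\qquad \sum_b\pi_{Gb}\|b-p_G\|\le2\rho_G. \tag{4.1}$$

*Proof* For $v\in G$ we have $d(v,p_v)\le\rho_G$ and $\|p_v-p_G\|\le\rho_G$. So (2.2c) gives

$$\sum_bz_{Gb}\|b-p_G\|\le2\rho_G.$$

By Markov's inequality, at least half of this distribution lies within $4\rho_G$ of $p_G$. There are at most $81\rho_G^2$ such bins, and $a(G)z_{Gb}\le1$ by (2.2b). This proves the first bound.

Again by Markov's inequality, the conditioning in s3 removes probability at most $K^{-2}\le1/4$. This proves the second bound. Removing the largest distances cannot increase the mean, which proves the third. □

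The next lemma says that a reserve survives at every scale.

**Lemma 4.2** *Let $R$ be a non-root region of scale $s\ge K$. The groups assigned to $R$ and its descendants have total size at most $U(R)-s^2/K^2$.*

*Proof* By (2.3) and (4.1), the sum of column $(G,b)$ of $A$ is at most

$$\frac{162\rho_G^2}{(K\rho_G)^2}\sum_{i\ge0}64^{-i}\le\frac{165}{K^2}.$$

If this column has a nonzero entry in row $R$, then $b\in R\cap P[s/\lambda]$ by (2.3). Thus (2.2b) and (4.1) give

$$s^2(A\pi)_R\le(1+2K^{-2})\,M(R\cap P[s/\lambda]).$$

The total size in question is $s^2(A\hat\pi)_R$. We have $M(R)\le9s^2$ by Lemma 3.1. So, by Lemma 3.4, this size is at most

$$M(R\cap P[s/\lambda])+(18+330)\,s^2/K^2.$$

The assertion follows from (2.1). □

**Lemma 4.3** *Step s4 can be carried out, and it gives*

$$\sum_bf_{vb}=a_v,\qquad \sum_vf_{vb}\le U_b. \tag{4.2}$$

*The side $t$ of the window of $R$ satisfies $t=1$ or $t^2\le2^{12}K^2a(V_R)$.*

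*Proof* Let $V_R\neq\emptyset$, let $s=s(R)$, and let $F$ be the residual capacity of $R$ just before it is processed. Only proper descendants of $R$ have withdrawn capacity from it. We claim that

$$F\ge\max\{a(V_R),\ s^2/(64K^2)\}. \tag{4.3}$$

If $R$ is not the root, then $s\ge K$, and Lemma 4.2 gives $F\ge a(V_R)+s^2/K^2$.

If $R$ is the root, then $F\ge a(V_R)$ because $U(X)\ge a(V)$. Any child of the root has scale $s/8\ge N/8>K$. By Lemma 4.2, that child still has residual capacity at least $s^2/(64K^2)$. This proves (4.3).

So the window has enough capacity, and (4.2) follows from the construction.

Passing to a quadrant of largest residual capacity never lowers the residual capacity per unit area. By (4.3), this quantity starts at $2^{-10}K^{-2}$ or more. If $t>1$, some quadrant of the window therefore has residual capacity at least $2^{-12}K^{-2}t^2$. Since the search stopped, this is less than $a(V_R)$. □

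Call a placement *compatible* with $f$ if each cell $v$ is at the center of a bin with $f_{vb}>0$. Let $Y_e$ be the largest diameter of net $e$ over all compatible placements. The HPWL of $e$ in any such placement is at most $2Y_e$.

**Lemma 4.4** *For an internal net, $\mathbb E\,Y_e=O(K\Delta_e)$, where the expectation is over the rotations.*

*Proof* The cluster $C_e$ contains no pad, so all its cells have the same $\rho_v$ and $p_v$. They belong to one group, and hence to one set $V_R$. On the circle of $R$ they occupy a single arc $I$. Its length is at most $32\Delta_e^2$ by Lemma 3.2.

Let $t$ be the side of the window. If $t=1$, then $Y_e=0$. Otherwise take $\sigma\in\{1,2,4,\dots,t/2\}$. The quadtree of the window has $t^2/\sigma^2$ squares of side $\sigma$, and the bins of each square occupy one arc, possibly empty.

If $Y_e\ge\sigma$, then $I$ overlaps two of these arcs, and so contains one of their endpoints. There are at most $t^2/\sigma^2$ endpoints. By Lemma 4.3,

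$$\Pr(Y_e\ge\sigma)\le\frac{t^2}{\sigma^2}\cdot\frac{32\Delta_e^2}{a(V_R)}\le\frac{2^{17}K^2\Delta_e^2}{\sigma^2}.$$

Since $Y_e$ is an integer less than $t$, it is at most the sum of those $\sigma$ with $\sigma\le Y_e$. Therefore

$$\mathbb E\,Y_e\le\sum_\sigma\sigma\min\Big\{1,\ \frac{2^{17}K^2\Delta_e^2}{\sigma^2}\Big\}=O(K\Delta_e).\qquad\square$$

**Lemma 4.5** *For every choice of the rotations,*

$$\sum_{e\ \mathrm{external}}w_eY_e=O(\lambda K)\sum_{e\in E}w_e\Delta_e.$$

*Proof* Put $t_G=\|b_G-p_G\|$. By its definition, $R_G$ has scale at most $8\max\{K\rho_G,\lambda t_G\}$. By Lemma 3.1, every bin of $R_G$ is therefore within $25\lambda(K\rho_G+t_G)$ of $p_G$.

Let $e$ be external. Each cell $v\in e$ has $\rho_v\le\Delta_e$ and $p_v\in C_e$. By (2.2a), the pads of $C_e$ are within $\Delta_e$ of one another. Also $\|p_v-p_G\|\le\Delta_e$ for the group $G$ of $v$. Hence

$$Y_e=O(\lambda)\Big(K\Delta_e+\max_{G\cap e\ne\emptyset}t_G\Big), \tag{4.4}$$

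where an empty maximum is zero.

Let $\mathcal G_e$ be the set of groups that meet $e$ and satisfy $K\rho_G>\Delta_e$. Any other group meeting $e$ has $t_G\le2K^2\rho_G\le2K\Delta_e$, by the conditioning in s3. So

$$\max_{G\cap e\ne\emptyset}t_G\le2K\Delta_e+\sum_{G\in\mathcal G_e}t_G. \tag{4.5}$$

The pads of $C_e$ lie in a square of side $\Delta_e$. Thus, for each power of two $\rho\le\Delta_e$, at most $4\Delta_e^2/\rho^2$ groups with $\rho_G=\rho$ meet $e$. The rounding in s3 does not increase the cost. With (4.1), this gives

$$
\begin{aligned}
\sum_{e\ \mathrm{external}}w_e\sum_{G\in\mathcal G_e}t_G=\sum_G\omega_Gt_G&\le\sum_G2\omega_G\rho_G\\
&\le\sum_ew_e\sum_{\rho>\Delta_e/K}\frac{8\Delta_e^2}{\rho}\le16K\sum_ew_e\Delta_e ,
\end{aligned}\tag{4.6}
$$

where $\rho$ runs over powers of two. Combining (4.4)–(4.6) completes the proof. □

**Theorem 4.1** *Suppose that assumptions A and B hold. The method runs in polynomial time and puts every cell at the center of a bin with $U_b>0$. Its output always satisfies*

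$$D(Q)\le U(Q)+\alpha\quad\text{for every dyadic square }Q, \tag{4.7}$$

*and*

$$\mathbb E\,W=O(\lambda K\log n)\,\mathrm{LP}=O(\lambda K\log n)\,W^+. \tag{4.8}$$

*If all $a_v=1$ and all $U_b$ are integers, then (4.7) can be replaced by $D_b\le U_b$ for every bin.*

*Proof* Form a network whose source is the die. It has an arc from each dyadic square to each of its quadrants, and an arc from bin $b$ to cell $v$ whenever $f_{vb}>0$. Cell $v$ has demand $a_v$.

By (4.2), which also holds when $N\le8K$, the numbers $f_{vb}$ define a flow that meets the demands. At most $U(Q)$ enters each square $Q$. Theorem 3.1 now selects one bin for each cell, such that the cells selecting bins of $Q$ have total size at most $U(Q)+\alpha$. A cell at the center of a bin lies wholly in that bin, so (4.7) follows. In the integral case, use an integral flow with bin capacities $U_b$ instead.

In either case the output is compatible with $f$. If $N>8K$, then Lemmas 4.4, 4.5, 3.3 and 3.2 give (4.8). If $N\le8K$, then $W\le2Nw(E)\le16K\cdot\mathrm{LP}$. □

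## 5 Placement guarantees and hardness results

It remains to choose $U$, $K$ and $\lambda$. After doing so, we show which of the resulting losses are unavoidable.

### 5.1 Placement guarantees

An overflow tolerance supplies the reserve (2.1) on any floorplan.

**Theorem 5.1** *Let (1.1) be feasible, with arbitrary nets, pads and capacities, and let $0<\varepsilon\le1$. In randomized polynomial time one can find a placement with*

$$\mathbb E\,W=O(\varepsilon^{-1/2}\log n)\,W^+$$

*such that $D(Q)\le M(Q)+\varepsilon|Q|+\alpha$ for every dyadic square $Q$ of $|Q|$ bins. In particular, $D_b\le M_b+\varepsilon+\alpha$ for every bin.*

*Proof* Take $U_b=M_b+\varepsilon$, $\lambda=1$ and $K=\lceil80\varepsilon^{-1/2}\rceil$. Then $X$ consists of all bins. By Lemma 3.1, a non-root region of scale $s\ge K$ has at least $s^2/16$ bins. So the left side of (2.1) is at least $\varepsilon s^2/16\ge400s^2/K^2$. Apply Theorem 4.1. □

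The reserve can also come from the floorplan itself, because (2.1) subtracts only the capacity near pads.

Call a square *clear* if it is a union of free bins and has no pad in its interior. The *crowding number* is the least positive integer $m$ with the following property: for every bin $b$ with $M_b>0$ and every positive integer $h\le N/m$, some clear square of side $h$ lies entirely within distance $mh$ of $b$.

This number is at most $N+1$, is computable in polynomial time, and does not depend on the nets. If all bins are free and the pads lie on the boundary of the die, then $m=1$. More generally, $m\le j$ if the unblocked area is a union of clear squares of side at least $N/j$.

**Theorem 5.2** *Let (1.1) be feasible, with crowding number $m$. In randomized polynomial time one can find a placement that uses no blocked bin, satisfies $D(Q)\le M(Q)+\alpha$ for every dyadic square $Q$, and has*

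$$\mathbb E\,W=O(m^2\log n)\,W^+.$$

*If all $a_v=1$ and all $M_b\in\{0,1\}$, the cells can be placed in distinct free bins.*

*Proof* Take $U=M$, $\lambda=33m$ and $K=480m$. Let $R$ be a non-root region of scale $s\ge K$, and put $h=\lfloor s/(4m)\rfloor\ge s/(8m)$.

Some clear square of side $h$ lies within $s/4$ of the center of $R$. By Lemma 3.1, its bins belong to $R$. At least $h^2/9$ of them are at distance at least $h/4$ from the boundary of the square, and hence from every pad. Since $h/4>s/\lambda$, these bins lie outside $P[s/\lambda]$. So the left side of (2.1) is at least

$$h^2/9\ge s^2/(576m^2)=400s^2/K^2.$$

Apply Theorem 4.1. □

For example, consider the grid problem of [10] with all $k$ fixed vertices on the outer ring of the grid. Represent each of them by a pad at the center of a blocked bin, and block any bins added to make $N$ a power of two. Then $m\le6$. Every edge has length at least $1$, so $W^+$ is at most twice the optimal rectilinear length. The ratio $O(k\log^2n)$ thus improves to $O(\log n)$ in this case.

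On a die without blockages, the nonconvex density equations can be solved exactly.

**Theorem 5.3** *Suppose that all bins are free, $a(V)=N^2$ and $\alpha\le1$. In randomized polynomial time one can find a placement with*

$$D_b=M_b\quad\text{for every bin},\qquad \mathbb E\,W=O(m^2\log n)\,W^+.$$

*If the pads lie on the boundary of the die, the ratio is $O(\log n)$.*

*Proof* Number the bins along the Hilbert curve. Consecutive bins share a side, and the bins of each dyadic square are consecutive.

Any order of the cells gives an exactly feasible placement, as follows. Lay consecutive intervals of lengths $a_v$ along $[0,N^2]$, and let $[i-1,i]$ represent bin $i$. Since $a_v\le1$, the interval of $v$ overlaps one bin or two consecutive bins. In the first case, center the cell in that bin. In the second, slide it along the segment joining the two bin centers until it is divided in the required proportion. In particular, (1.1) is feasible.

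Now apply Theorem 5.2, and order the cells by the numbers of their bins. For $0<i<N^2$, the first $i$ bins are a disjoint union of at most $3\log_2N$ dyadic squares, and so are the remaining bins. Hence the total size in the first $i$ bins differs from $i$ by at most $3\log_2N$.

The construction above therefore moves each cell by $O(\log N)$. Since $n\ge N^2$, it adds $O(\log n)\,w(E)$ to the wirelength. □

The bound (4.7) also permits legalization. Suppose that all cells have a common height whose reciprocal is an integer. A placement is *legal* if the cells lie in the rows of that height and do not overlap.

**Corollary 5.1** *Fix $\gamma>0$. Suppose that the common height and all cell widths lie in $[\gamma,1]$, that there are no blockages, and that the pads lie on the boundary. Let the total cell area be at most $(1-\delta)N^2$, where $4/N\le\delta\le1/2$. In randomized polynomial time one can find a legal placement whose expected wirelength is $O(\log n+1/\delta)$ times that of an optimal legal placement.*

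*Proof* Discard nets consisting only of pads, since their lengths are fixed. Let $a_v$ be the area of $v$, and let $M_b=1$. A legal placement is feasible for (1.1), and each remaining net has length at least $\gamma/2$ in it. So $W^+$ is at most a constant times the legal optimum.

Let $L\ge2/\delta$ be an integer. Any set of cells of total area at most $(1-\delta)L^2+1$ fits legally in a bin-aligned square of side $L$. Indeed, filling the rows greedily leaves a width less than $1$ unused in each completed row, and $L^2-L\ge(1-\delta)L^2+1$. Taking $L=N$ shows that legal placements exist.

Use $U_b=1-\delta$, $\lambda=1536$ and $K=160$. By Lemma 3.1, a non-root region of scale $s\ge K$ has $U(R)\ge s^2/32$. At most $2s/\lambda$ layers of bins along each side of the die meet $P[s/\lambda]$, and each layer has at most $3s$ bins in $R$. So

$$M(R\cap P[s/\lambda])\le24s^2/\lambda=s^2/64,$$

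and (2.1) holds.

Apply Theorem 4.1, and choose a power of two $L\in[2/\delta,4/\delta)$. By (4.7), the cells in each dyadic square of side $L$ can be packed legally within that square. This adds $O(w(E)/\delta)$ to the wirelength. □

### 5.2 Hardness results

All instances constructed below are feasible for (1.1). The results exclude deterministic polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$, and randomized ones unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Two of the reductions start from 3-Partition, as in [10]. Its input consists of integers $s_1,\dots,s_{3q}\in(B/4,B/2)$ with sum $qB$. The question is whether they can be divided into $q$ classes, each with sum at most $B$. This is NP-hard even in unary encoding [9]. We may assume that $qB$ is large.

We first show that the exponent in Theorem 5.1 is optimal.

**Theorem 5.4** *Fix $\delta,c>0$. Given an instance and $\varepsilon\in[1/n,1]$, it is NP-hard to find a placement with $D_b\le M_b+\varepsilon+\alpha$ for all $b$ and*

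$$W\le\varepsilon^{-1/2+\delta}(\log n)^c\,W^+.$$

*This holds with identical square cells, two-pin nets of unit weight, no pads, and $M_b\in\{0,1\}$.*

*Proof* Let $k$ be a sufficiently large fixed power of $qB$. Take $q$ free bins, spaced $3k$ apart in a row, and block all other bins. The cells are squares of side $1/k$, and $\alpha=\varepsilon=k^{-2}$. Item $i$ becomes a star of $s_ik^2/B$ cells, in which one *hub* is joined to every other cell. Thus $w(E)\le n=qk^2$.

If a partition exists, put each class at the center of its own free bin. Then $W^*=0$ and $W^+\le qk^2$.

Conversely, put $r=k/(20qB)\ge1$. Suppose that a placement has $D_b\le M_b+2\varepsilon$ for all $b$, and $W<rk^2/(2B)$. The cells farther than $r$ from their hubs have total size less than $1/(2B)$.

The other cells of an item overlap at most $(2r+3)^2\le25r^2$ bins, of which at most one is free. Assign the item to that free bin, or to any free bin if there is none. The items assigned to one free bin have total size less than

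$$1+\frac1{2B}+3q\cdot25r^2\cdot2\varepsilon<1+\frac1B.$$

Their integers $s_i$ therefore sum to at most $B$, so a partition exists.

Thus, if no partition exists, every placement within the tolerance has $W\ge qk^2\cdot k/(40q^2B^2)$. By the choice of $k$, the last factor exceeds $k^{1-2\delta}(\log n)^c=\varepsilon^{-1/2+\delta}(\log n)^c$. □

Theorem 5.1 lets a small amount of area enter blocked bins. Multiplying the capacities by a constant is no substitute for this. The proof below realizes in the plane the clique construction that Chekuri and Khanna [4] used for vector scheduling.

**Theorem 5.5** *Fix positive integers $C$ and $c$. It is NP-hard to find a placement with $D_b\le CM_b$ for all $b$ and $W\le n^cW^+$. This holds with unit cells, weighted multi-pin nets, no pads, and $M_b\in\{0,1\}$.*

*Proof* We use Zuckerman's theorem [19]: for each $\eta>0$, it is NP-hard to approximate the chromatic number $\chi(H)$ of a $\nu$-vertex graph $H$ within $\nu^{1-\eta}$.

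Put $L=C+2$. By the elementary Ramsey bound, a graph with at most $\nu$ vertices and no $L$-clique has chromatic number $O(\nu^{1-1/(L-1)})$. So we may assume that $H$ has an $L$-clique. Choose $k=O(\log\nu)$ so that the $L$-cliques $S$ can be given distinct $k$-subsets $I_S\subseteq\{1,\dots,2k\}$.

For $L\le q\le\nu$, build the free area from objects of four levels.

1. A *site* is a horizontal run of free bins.
2. A *block of type $i$* consists of $L^{4k-2i}$ sites of $L^i$ bins each. It has $L^{4k-i}$ bins in all.
3. A *container of type $S$* has one block of each type in $I_S$.
4. A *machine* has one container for each $L$-clique. There are $q$ machines.

For each vertex $u$ that lies in an $L$-clique, create a *job*. It has one copy of the container of type $S$ for each $L$-clique $S\ni u$, with a unit cell in place of each bin. Every copy of a site, block or container is a net of level $1$, $2$ or $3$, respectively. Every job is a net of level $4$. Since $q\ge L$, there are at least as many free bins as cells.

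Let the integer $T=\nu^{O(1)}$ bound the numbers of cells, nets and free bins. Put $\Gamma=3T^{c+1}$, $h_1=T$ and $h_{j+1}=2T\Gamma h_j$. Lay out the objects in one row, so that each object of level $j$ has length at most $h_j$, and distinct objects of level $j$ are at least $\Gamma h_j$ apart. The die has polynomial size. Give the nets of level $j$ the weight $1/h_j$.

If $\chi(H)\le q$, put each job in the machine of its color. No container is used twice, so $W^+\le2T$. A placement as in the theorem then has $W<\Gamma$.

Conversely, suppose that $D_b\le CM_b$ for all $b$ and $W<\Gamma$. Every cell lies within a site, and every net of level $j$ lies within one object of level $j$.

Suppose that a copy of a block of type $i$ lies in a block of type $i'$. Since $C<L$, comparing site sizes gives $i'\ge i$, and comparing total sizes gives $i'\le i$. Hence a copy of a container of type $S$ lies in a container of type $S'$ with $I_S\subseteq I_{S'}$, which forces $S'=S$.

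No container can hold $L$ such copies. So no machine holds all the jobs of an $L$-clique. The vertices of $H$ therefore split into $q$ classes without $L$-cliques, and $\chi(H)=O(q\nu^{1-1/(L-1)})$.

The least $q$ for which the returned placement has $W<\Gamma$ thus approximates $\chi(H)$ within $O(\nu^{1-1/(L-1)})$. □

Finally, the dependence on $m$ in Theorem 5.3 is not caused by one special arrangement of pads. Every efficiently constructible family of polynomially crowded arrangements is hard.

**Theorem 5.6** *Suppose that, for each $m$, a die with all bins free and a pad set of crowding number greater than $m$ can be constructed in time polynomial in $m$. On these floorplans alone, it is NP-hard to find a placement on the $m$-th floorplan with $D_b=M_b$ for all $b$ and $W\le m^{1/7}W^+$. This holds with unit cells and weighted two-pin nets.*

*Proof* Given an instance of 3-Partition, let $k$ be a sufficiently large fixed power of $qB$, and take $m=k^6$.

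The property defining the crowding number fails for $m$ at some $b$ and $h$. Take a bin-aligned square $Q$ of side $mh$ in the die that contains $b$, and divide it into $m^2$ tiles of side $h$. No tile is clear, so each contains a pad. Put $g=k^4h$. Then $Q$ has side $k^2g$ and has $g^3/h$ bins. Let $p_0$ be a pad within $h$ of the center of $Q$.

Mark $q$ bin-aligned rectangles of dimensions $Bg\times g$, called *holes*. Their centers are spaced $kg$ apart on a horizontal line, all within $qkg$ of the center of $Q$. Create the following unit cells.

- For each bin of $Q$ outside the holes, create a *filler*. Join it to a pad in the tile of that bin, with weight $g^{-3}$.
- For item $i$, create a star of $s_ig^2$ cells with edge weights $g^{-3}$. Join its hub to $p_0$ with weight $1/(kg)$.
- For each bin outside $Q$, create an isolated cell.

The total size is $N^2$. If a partition exists, put each filler in its own bin and each class in a hole. The filler nets cost at most $2$, the stars $O(qB^2)$, and the nets from the hubs to $p_0$ cost $O(q^2)$. Also $w(E)=O(1)$. Hence $W^+=O(q^2B^2)$.

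Conversely, suppose that a feasible placement has $W\le k/(100q)$. Then every hub is within $k^2g/100$ of $p_0$.

Put $t=kg/(16q)$. Form a graph on the $3q$ hubs and the $q$ hole centers, joining points at distance at most $4t$. Each component has diameter less than $kg$, so it contains at most one hole center. For a component $Z$, define

$$\psi(\xi)=\min\big\{1,\ (2-\operatorname{dist}(\xi,Z)/t)_+\big\}.$$

This function is $(1/t)$-Lipschitz and equals $1$ on $Z$. For large $k$, it vanishes outside $Q$ and on every hole whose center is not in $Z$.

Put $\psi_v=\sum_b\varphi_{vb}\psi(b)\ge0$. Feasibility gives $\sum_v\psi_v=\sum_b\psi(b)$. A filler created for bin $b$, whose net has length $l$, satisfies

$$\psi_v\ge\psi(b)-(1+h+l)/t.$$

A cell at distance $l$ from the hub of its star, where that hub is in $Z$, satisfies $\psi_v\ge1-(1+l)/t$.

There are at most $g^3/h$ cells of these two kinds, and their values of $l$ sum to at most $g^3W$. Summing the inequalities gives

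$$g^2\sum_{i:\ \text{hub of }i\,\in Z}s_i\ \le\sum_{b\text{ in a hole}}\psi(b)+\frac{g^3(W+2)}t.$$

The last term equals $16q(W+2)g^2/k$, which is less than $g^2$. The sum over the holes is at most $Bg^2$, and is zero if $Z$ contains no hole center. So only components with a hole center contain hubs, and their items sum to at most $B$. A partition therefore exists.

The gap between the two cases is $\Omega(k/(q^3B^2))$. By the choice of $k$, this exceeds $k^{6/7}=m^{1/7}$. □

## 6 Concluding remarks

For cells that fit in a bin, and up to one bin width per net, the density control model can be approximated globally with any number of fixed pads. An overflow of $\varepsilon$ plus one cell gives the ratio $O(\varepsilon^{-1/2}\log n)$ on every floorplan, and improving the exponent is NP-hard. With boundary pads, no blockages and $\alpha\le1$, the density equations can be met exactly with ratio $O(\log n)$. The guarantees are proved against the computable lower bound $\mathrm{LP}\le W^+$, so each output comes with a certificate of its quality.

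The constants are large, the relaxation has a cubic number of constraints, and we have made no numerical experiments. Movable macros larger than a bin are not covered. We have not determined whether the factor $\log n$ is necessary, nor the correct power of the crowding number between $1/7$ and $2$.
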